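\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vE}{\mathbf{E}}
\newcommand{\vH}{\mathbf{H}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vV}{\mathbf{V}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\bZ}{\bar{\mathbf{Z}}}
\newcommand{\hZ}{\widehat{\mathbf{Z}}}
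\newcommand{\vlam}{\boldsymbol{\lambda}}
\newcommand{\vLam}{\boldsymbol{\Lambda}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\vareps}{\varepsilon}

\title{A short convergence proof of decentralized gradient descent maximization for composite nonconvex strongly-concave minimax problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu proved that the decentralized gradient descent maximization method (D-GDMax) finds an $\vareps$-stationary point of a multiplier reformulation of a composite nonconvex strongly-concave minimax problem in $O\big(L\kappa(1-\rho)^{-2}\vareps^{-2}\big)$ iterations. We give a short, self-contained proof of this theorem, for the same stepsizes and tolerances and with a smaller constant. In a suitable norm, one iteration of the method is a centralized proximal gradient step with an additive error. The error sequence is bounded in $\ell^2$ by a proper fraction of the step sequence plus a constant, so the descent of the objective absorbs it. No recursion for the consensus error of the iterates is needed, and the stationarity measure appears directly in the descent inequality. Global convergence follows from the same estimate.

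\medskip
\noindent\textbf{Keywords:} minimax optimization, decentralized algorithm, gradient tracking, inexact proximal gradient method, iteration complexity.
\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{equation}\label{eq:prob}
\min_{\vx\in\RR^{n_1}}\max_{\vy\in\RR^{n_2}}\ \frac1m\sum_{i=1}^m f_i(\vx,\vy)+g(\vx)-h(\vy).
\end{equation}
Each $f_i$ is $L$-smooth, $\mu$-strongly concave in $\vy$ and possibly nonconvex in $\vx$. The regularizers $g$ and $h$ are convex and may be nonsmooth. Only agent $i$ of a network knows $f_i$, and the agents communicate through a mixing matrix with contraction factor $\rho<1$. We write $\kappa=L/\mu$.

Xu \cite{xu} introduced D-GDMax for \eqref{eq:prob}. The main theorem of that work \cite[Theorem~3.13]{xu} says that, for explicit stepsizes and tolerances, an iterate drawn at random from the first
\begin{equation}\label{eq:xu-T}
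T=\left\lceil\frac1{\vareps^2}\max\left\{\frac{64\big(10L\kappa(\phi_0+1)+1\big)}{(1-\rho)^2},\ \frac{4096L\kappa}{1-\rho},\ 800\right\}\right\rceil
\end{equation}
is $\vareps$-stationary in expectation for a reformulation of \eqref{eq:prob}. Here $\phi_0$ is the initial objective gap. Our aim is a simpler proof of this theorem.

\subsection{Existing analyses}
The only earlier proof that we know is the original one. It derives a descent inequality, a recursion for the consensus error and a recursion for the gradient tracker, taking three of its estimates from \cite{deepstorm}. These are substituted into one another, and an appendix verifies that the resulting coefficients are positive. Five sums are then bounded in turn and converted into bounds on the stationarity measure.

Related analyses have a similar layout. Mancino-Ball, Khan and Xu \cite{vrlm} treat a stochastic method for the same reformulation by combining a progress inequality with consensus bounds in Lyapunov functions. For composite minimization, Xin, Das, Khan and Kar \cite{proxgt} also use separate descent and consensus estimates. Chen, Cao and Scutari \cite[Theorem~1]{ccs} give a compact Lyapunov argument for another tracking method, but it requires $\rho<1/\sqrt5$.

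Several of our tools are known. Nedi\'c, Olshevsky and Shi \cite{diging} viewed the averaged iterates of smooth gradient tracking as inexact gradient descent, and compared norms of whole sequences in a small-gain argument. Comparing an inexact proximal step with the exact one, so that the gradient mapping enters the descent inequality, is familiar from stochastic optimization \cite{reddi,lili}. Errors that are a fraction of the step appear in the inexact proximal methods of Solodov and Svaiter \cite{ss}. The distance from the new iterate to the old average, which we use as the step length, already occurs in \cite{deepstorm,xu}. Finally, Lemma~\ref{lem:lip} is a standard sensitivity estimate (cf.~\cite[Lemma~4.3]{ljj}) that merges Propositions~3.1 and~3.2 of \cite{xu}.

\subsection{Contributions}
The simplification has two sources. \emph{First}, we regard the whole update of the primal copies and the multiplier, and not only its average, as one perturbed centralized proximal gradient step. Strong convexity of the proximal subproblem then gives a descent inequality that contains the exact gradient mapping. \emph{Second}, the consensus error is a distance to a subspace, so it is at most the previous step length. It therefore needs no recursion of its own. The only recursion left is that of the tracker, and the triangle inequality in $\ell^2$ resolves it.

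The proof consists of three lemmas and one summation, and it uses only elementary convex analysis; see Table~\ref{tab}. It yields the complexity theorem, the global convergence theorem and the rate theorem of \cite{xu}, under no stronger hypotheses and with no larger constants.

\begin{table}[ht]
\centering\small
\caption{Comparison of the two proofs. Numbers in the middle column refer to \cite{xu}.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l||l|l|}
\hline
Task & Proof in \cite{xu} & This paper\\\hline\hline
Inner maximization & Propositions 3.1, 3.2 & Lemma~\ref{lem:lip}\\\hline
Descent & Lemmas 3.3, 3.4, Theorem 3.5 & Lemma~\ref{lem:descent}\\\hline
Network errors & Lemma 3.6 (two coupled recursions) & Lemma~\ref{lem:error} (one recursion)\\\hline
Summation & Theorem 3.7, Lemma 3.10 & Theorem~\ref{thm:rate}\\\hline
Positivity of coefficients & Lemma 3.8, Appendix A.1 & $\frac13-\frac29>0$\\\hline
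Passage to the gradient mapping & proof of Theorem 3.11 & not needed\\\hline
\end{tabular}
\end{table}

\subsection{Notation}
The matrix $\vX$ has rows $\vx_1^\top,\ldots,\vx_m^\top$, and similarly for $\vY$, $\vV$ and $\vLam$. The $i$-th row of $\nabla_{\vx}F(\vX,\vY)$ is $\nabla_{\vx}f_i(\vx_i,\vy_i)^\top$. For any matrix with $m$ rows we put
\[
\textstyle \vx_{\avg}=\frac1m\sum_{i=1}^m\vx_i,\qquad \vX_{\avg}=\vone\vx_{\avg}^\top,\qquad \vX_\perp=\vX-\vX_{\avg}.
\]
The point $\prox_{g}(\vx)$ minimizes $g+\frac12\|\cdot-\vx\|^2$. For a scalar sequence $a=(a_t)_{t\ge0}$ we write $|a|_T=(\sum_{t=0}^{T-1}a_t^2)^{1/2}$. Terms with a negative index are zero, so delaying a sequence does not increase $|\cdot|_T$.

\subsection{Outline}
Section~\ref{sec:alg} recalls the method, Section~\ref{sec:analysis} contains the proofs, and Section~\ref{sec:conclusion} closes with a summary.

\section{Decentralized formulation and the algorithm}\label{sec:alg}
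The formulation and the method in this section are due to Xu \cite{xu}. Each agent holds a copy $(\vx_i,\vy_i)$ of the variables. Given a mixing matrix $\vW=(w_{ij})$, the constraint $\vW\vY=\vY$ is dualized with a multiplier $\vLam\in\RR^{m\times n_2}$. We collect the minimization variables in $\vZ=(\vX,\vLam)$ and set
\[
\Phi(\vZ,\vY)=\frac1m\sum_{i=1}^m\big(f_i(\vx_i,\vy_i)-h(\vy_i)\big)-\frac{L}{2\sqrt m}\big\langle\vLam,(\vW-\vI)\vY\big\rangle,
\qquad G(\vZ)=\frac1m\sum_{i=1}^m g(\vx_i).
\]
The reformulation of \eqref{eq:prob} is
\begin{equation}\label{eq:reform}
\min_{\vZ}\max_{\vY}\ \Phi(\vZ,\vY)+G(\vZ)\quad\text{subject to}\quad \vX_\perp=\vzero.
\end{equation}
Its inner problem splits over the agents. With $\tilde{\vLam}=(\vW-\vI)^\top\vLam$, we call $\vY$ a \emph{$\delta$-maximizer at $\vZ$} if for every $i$ there is $\vxi_i\in\partial h(\vy_i)$ such that
\begin{equation}\label{eq:delta}
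\textstyle\big\|\nabla_{\vy}f_i(\vx_i,\vy_i)-\vxi_i-\frac{L\sqrt m}{2}\tilde{\vlam}_i\big\|\le\delta.
\end{equation}
This is the local stopping rule of \cite{xu}.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1} (D-GDMax \cite{xu}). Choose $\vx^0\in\dom(g)$, stepsizes $\eta_x,\eta_\lambda>0$ and tolerances $\delta_t\ge0$. Start from $\vZ^0=(\vone(\vx^0)^\top,\vzero)$, a $\delta_0$-maximizer $\vY^0$ at $\vZ^0$, and $\vV^0=\nabla_{\vx}F(\vX^0,\vY^0)$. For $t=0,1,\ldots$, compute
\begin{align*}
\vx_i^{t+1}&=\textstyle\prox_{\eta_xg}\big(\sum_{j}w_{ij}\vx_j^t-\eta_x\vv_i^t\big),\quad i=1,\ldots,m,\\
\vLam^{t+1}&=\textstyle\vLam^t+\frac{L\eta_\lambda}{2\sqrt m}(\vW-\vI)\vY^t,\\
\vY^{t+1}&=\text{a $\delta_{t+1}$-maximizer at }\vZ^{t+1}=(\vX^{t+1},\vLam^{t+1}),\\
\vV^{t+1}&=\vW\vV^t+\nabla_{\vx}F(\vX^{t+1},\vY^{t+1})-\nabla_{\vx}F(\vX^t,\vY^t).
\end{align*}
\end{minipage}}
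\end{center}

\section{Convergence analysis}\label{sec:analysis}
For $\vZ$ in the convex set $\cD=\dom(G)$ and for $\vx\in\dom(g)$, define
\[
Q(\vZ)=\max_{\vY}\Phi(\vZ,\vY),\qquad P(\vx,\vLam)=Q(\vone\vx^\top,\vLam),\qquad
p(\vx)=\max_{\vy}\Big\{\frac1m\sum_{i=1}^mf_i(\vx,\vy)-h(\vy)\Big\}.
\]

\subsection{Assumptions}
The two assumptions below are in force throughout.

\begin{assumption}\label{as:f}
The functions $g$ and $h$ are proper, closed and convex, and $\phi^*:=\inf(p+g)$ is finite. There are constants $0<\mu\le L$ such that each $\nabla f_i$ is $L$-Lipschitz on an open set containing $\dom(g)\times\dom(h)$, and each $f_i(\vx,\cdot)$ with $\vx\in\dom(g)$ is $\mu$-strongly concave on $\dom(h)$.
\end{assumption}

\begin{assumption}\label{as:W}
$\vW\vone=\vW^\top\vone=\vone$ and $\rho:=\|\vW-\frac1m\vone\vone^\top\|_2<1$.
\end{assumption}

By Assumption~\ref{as:f}, $\Phi(\vZ,\cdot)$ has a unique maximizer $S(\vZ)$ for $\vZ\in\cD$, and it is a $0$-maximizer. Assumption~\ref{as:W} gives $\|\vW\vX_\perp\|_F\le\rho\|\vX_\perp\|_F$ and $\|\vW-\vI\|_2\le2$. Restricting $\vY$ to matrices with equal rows shows that $P(\vx,\vLam)\ge p(\vx)$. We abbreviate
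\[
\gamma=1-\rho,\qquad \eta=\max\{\eta_x,\eta_\lambda\},\qquad \ell=\eta L\sqrt{1+4\kappa^2},\qquad \beta=\kappa\sqrt{2\eta},
\]
and we let $\phi_0=P(\vx^0,\vzero)+g(\vx^0)-\phi^*$.

\medskip
\noindent\textbf{Roadmap of analysis.} After checking that $Q$ is smooth, we write Algorithm~1 in the form \eqref{eq:step}, a proximal gradient step with an error. Lemma~\ref{lem:descent} shows that such a step makes progress when the error is shorter than the step. Lemma~\ref{lem:error} shows that this is the case in $\ell^2$, up to a constant. Theorem~\ref{thm:rate} combines the two.

\subsection{Preparatory results}
We equip the pairs $\vZ=(\vX,\vLam)$ with the Euclidean norm in which both stepsizes become one:
\[
\|\vZ\|^2=\frac{1}{m\eta_x}\|\vX\|_F^2+\frac1{\eta_\lambda}\|\vLam\|_F^2 .
\]
\emph{Inner products, gradients, subgradients and proximal mappings in the variable $\vZ$ refer to this norm.} The partial gradients $\nabla_{\vx}$, $\nabla_{\vy}$ and $\nabla_{\vLam}$ keep their usual meaning. Thus $\prox_G$ applies $\prox_{\eta_xg}$ to each row of $\vX$ and leaves $\vLam$ unchanged. The orthogonal projection onto the subspace $\{\vX_\perp=\vzero\}$ is $\Pi\vZ=(\vX_{\avg},\vLam)$. The gradient of $\Phi(\cdot,\vY)$ is
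\[
\textstyle\Gamma(\vZ,\vY)=\Big(\eta_x\nabla_{\vx}F(\vX,\vY),\ -\frac{L\eta_\lambda}{2\sqrt m}(\vW-\vI)\vY\Big).
\]

\begin{lemma}\label{lem:lip}
Let $\vY$ be a $\delta$-maximizer at $\vZ\in\cD$ and $\vY'$ a $\delta'$-maximizer at $\vZ'\in\cD$. Then
\begin{equation}\label{eq:lip}
\|\Gamma(\vZ,\vY)-\Gamma(\vZ',\vY')\|\le\ell\|\vZ-\vZ'\|+\beta(\delta+\delta').
\end{equation}
Moreover, $Q$ has the $\ell$-Lipschitz gradient $\nabla Q(\vZ)=\Gamma(\vZ,S(\vZ))$ on $\cD$.
\end{lemma}

\begin{proof}
Put $a=\|\vX-\vX'\|_F/\sqrt m$, $b=\|\vLam-\vLam'\|_F$ and $c=\|\vY-\vY'\|_F/\sqrt m$. The operator $\partial h-\nabla_{\vy}f_i(\vx_i,\cdot)$ is $\mu$-strongly monotone, so \eqref{eq:delta} and the smoothness of $f_i$ give
\[
\textstyle\mu\|\vy_i-\vy_i'\|\le L\|\vx_i-\vx_i'\|+\frac{L\sqrt m}{2}\|\tilde{\vlam}_i-\tilde{\vlam}_i'\|+\delta+\delta'.
\]
Taking the root mean square over $i$ yields $c\le\kappa(a+b)+(\delta+\delta')/\mu$. The two blocks of $\Gamma$ contribute at most $\eta L^2(a^2+c^2)$ and $\eta L^2c^2$ to the square of the left side of \eqref{eq:lip}. That side is therefore at most
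\[
L\sqrt{\eta(a^2+2c^2)}\le L\sqrt{\eta\big(a^2+2\kappa^2(a+b)^2\big)}+\beta(\delta+\delta').
\]
Since $(a+b)^2\le2(a^2+b^2)$ and $a^2+b^2\le\eta\|\vZ-\vZ'\|^2$, this proves \eqref{eq:lip}.

For the last claim, which is Danskin's formula, take $\vY=S(\vZ)$ and $\vY'=S(\vZ')$. Then
\[
\Phi(\vZ',\vY)-\Phi(\vZ,\vY)\le Q(\vZ')-Q(\vZ)\le\Phi(\vZ',\vY')-\Phi(\vZ,\vY').
\]
Expand the lower bound at $\vZ$ and the upper bound at $\vZ'$. By \eqref{eq:lip} with $\delta=\delta'=0$, both are $\langle\Gamma(\vZ,\vY),\vZ'-\vZ\rangle+O(\|\vZ'-\vZ\|^2)$.
\end{proof}

As in \cite{xu}, the gradients of $P$ and $p$ are those given by Danskin's formula. In particular,
\begin{equation}\label{eq:gradP}
\Pi\nabla Q(\vone\vx^\top,\vLam)=\big(\eta_x\vone\nabla_{\vx}P(\vx,\vLam)^\top,\ \eta_\lambda\nabla_{\vLam}P(\vx,\vLam)\big).
\end{equation}
The stationarity of $\vZ$ for \eqref{eq:reform} is measured in \cite{xu} by the three quantities
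\begin{gather*}
\textstyle\cR_x(\vZ)=\frac1{\eta_x}\big\|\vx_{\avg}-\prox_{\eta_xg}\big(\vx_{\avg}-\eta_x\nabla_{\vx}P(\vx_{\avg},\vLam)\big)\big\|,\\
\textstyle\cR_\lambda(\vZ)=\|\nabla_{\vLam}P(\vx_{\avg},\vLam)\|_F,\qquad \cR_\perp(\vZ)=\frac{L}{\sqrt m}\|\vX_\perp\|_F.
\end{gather*}
We will bound $\cR^2:=\cR_x^2+\cR_\lambda^2+\cR_\perp^2$.

\subsection{Global convergence and convergence rate results}
Write $\bZ^t=\Pi\vZ^t$, $\vH^t=\Pi\nabla Q(\bZ^t)$ and $\Gamma^t=\Gamma(\vZ^t,\vY^t)$. Because $\vone^\top\vW=\vone^\top$, induction shows that $\vV^t$ and $\nabla_{\vx}F(\vX^t,\vY^t)$ have the same row average. The first block of $\Pi\Gamma^t$ is thus $\eta_x\vV^t_{\avg}$. Also $\vW\vX^t=\vX^t_{\avg}+\vW\vX^t_\perp$. Hence the first two updates of Algorithm~1 read
\begin{equation}\label{eq:step}
\vZ^{t+1}=\prox_G\big(\bZ^t-\vH^t+\vE^t\big),\qquad
\vE^t:=\big(\vW\vX_\perp^t-\eta_x\vV_\perp^t,\ \vzero\big)+\Pi\big(\nabla Q(\bZ^t)-\Gamma^t\big).
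\end{equation}
Without the error we would obtain the centralized step $\hZ^t=\prox_G(\bZ^t-\vH^t)$. Set
\[
r_t=\|\hZ^t-\bZ^t\|,\qquad s_t=\|\vZ^{t+1}-\bZ^t\|,\qquad e_t=\|\vE^t\|,\qquad \Psi_t=(Q+G)(\bZ^t).
\]
Note that $\Psi_t\ge\phi^*$ because $P\ge p$, and that $\Psi_0-\phi^*=\phi_0$. By \eqref{eq:gradP},
\begin{equation}\label{eq:r}
r_t^2=\eta_x\cR_x(\vZ^t)^2+\eta_\lambda\cR_\lambda(\vZ^t)^2 .
\end{equation}
The projection $\bZ^t$ is at least as close to $\vZ^t$ as $\bZ^{t-1}$ is, and $\bZ^0=\vZ^0$. So for all $t\ge0$,
\begin{equation}\label{eq:cons}
\|(\vX^t_\perp,\vzero)\|=\|\vZ^t-\bZ^t\|\le s_{t-1}.
\end{equation}
This is all that we need to know about the consensus error.

\begin{lemma}[Descent]\label{lem:descent}
For every $t\ge0$,
\begin{equation}\label{eq:descent}
r_t^2+(1-\ell)s_t^2\le2(\Psi_t-\Psi_{t+1})+e_t^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function
\[
\textstyle M(\vZ)=Q(\bZ^t)+\langle\vH^t,\vZ-\bZ^t\rangle+\frac12\|\vZ-\bZ^t\|^2+G(\vZ)
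\]
is $1$-strongly convex. Its minimizer is $\hZ^t$, it satisfies $M(\bZ^t)=\Psi_t$, and \eqref{eq:step} says that $\vE^t\in\partial M(\vZ^{t+1})$. Strong convexity, used at $\vZ^{t+1}$ and then at $\hZ^t$, gives
\[
\textstyle M(\vZ^{t+1})-\frac12e_t^2\le M(\hZ^t)\le\Psi_t-\frac12r_t^2 .
\]
On the other hand, $Q$ is $\ell$-smooth, $\bZ^{t+1}-\bZ^t=\Pi(\vZ^{t+1}-\bZ^t)$, and $G(\bZ^{t+1})\le G(\vZ^{t+1})$ by Jensen's inequality. Therefore
\[
\textstyle\Psi_{t+1}\le Q(\bZ^t)+\langle\vH^t,\vZ^{t+1}-\bZ^t\rangle+\frac\ell2s_t^2+G(\vZ^{t+1})=M(\vZ^{t+1})-\frac{1-\ell}2s_t^2 .
\]
The last two displays give \eqref{eq:descent}.
\end{proof}

\begin{lemma}[Relative error]\label{lem:error}
Let $u_t=\|(\eta_x\vV_\perp^t,\vzero)\|=\sqrt{\eta_x/m}\,\|\vV^t_\perp\|_F$. For every $T\ge1$,
\begin{equation}\label{eq:error}
|e|_T\le\Big(\rho+\frac{3\ell}{\gamma}\Big)|s|_T+\frac{u_0+3\beta|\delta|_T}{\gamma}.
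\end{equation}
\end{lemma}

\begin{proof}
The definition of $\vE^t$, together with \eqref{eq:lip} and \eqref{eq:cons}, gives
\[
e_t\le(\rho+\ell)s_{t-1}+u_t+\beta\delta_t .
\]
For $t\ge1$, passing through $\bZ^{t-1}$ and using \eqref{eq:cons} shows that $\|\vZ^t-\vZ^{t-1}\|\le s_{t-1}+s_{t-2}$. Since $(\vW\vV)_\perp=\vW\vV_\perp$, the update of $\vV$ and \eqref{eq:lip} give
\[
u_t\le\rho u_{t-1}+\|\Gamma^t-\Gamma^{t-1}\|\le\rho u_{t-1}+\ell(s_{t-1}+s_{t-2})+\beta(\delta_t+\delta_{t-1}).
\]
By the triangle inequality for $|\cdot|_T$, these two bounds imply
\[
|e|_T\le(\rho+\ell)|s|_T+|u|_T+\beta|\delta|_T,\qquad \gamma|u|_T\le u_0+2\ell|s|_T+2\beta|\delta|_T .
\]
Insert the second inequality into the first and use $\gamma\le1$.
\end{proof}

\begin{theorem}[Convergence rate]\label{thm:rate}
Suppose that $\ell\le\frac29\gamma^2$, that is,
\begin{equation}\label{eq:cond}
\max\{\eta_x,\eta_\lambda\}\le\frac{2(1-\rho)^2}{9L\sqrt{1+4\kappa^2}}.
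\end{equation}
Then for every $T\ge1$,
\begin{equation}\label{eq:rate}
\min\{\eta_x,\eta_\lambda\}\sum_{t=0}^{T-1}\cR(\vZ^t)^2\ \le\ |r|_T^2+\frac\gamma9|s|_T^2\ \le\ C_T:=2\phi_0+\frac{\frac1m\|\vV_\perp^0\|_F^2+9\kappa^2|\delta|_T^2}{L\kappa\gamma}.
\end{equation}
\end{theorem}

\begin{proof}
Condition \eqref{eq:cond} implies $\eta\le\gamma^2/(9L\kappa)$. By \eqref{eq:cons}, $\eta_x\cR_\perp(\vZ^t)^2\le(\eta_xL)^2s_{t-1}^2\le\frac\gamma9s_{t-1}^2$. Together with \eqref{eq:r}, this proves the first inequality.

Let $B=u_0+3\beta|\delta|_T$. Lemma~\ref{lem:error} gives $|e|_T\le(1-\frac\gamma3)|s|_T+\frac\gamma3\cdot\frac{3B}{\gamma^2}$. By convexity of the square,
\[
|e|_T^2\le\Big(1-\frac\gamma3\Big)|s|_T^2+\frac{3B^2}{\gamma^3}.
\]
Summing \eqref{eq:descent} over $t<T$ and inserting this bound, we obtain
\[
|r|_T^2+\Big(\frac\gamma3-\ell\Big)|s|_T^2\le2\phi_0+\frac{3B^2}{\gamma^3}.
\]
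Here $\frac\gamma3-\ell\ge\frac\gamma9$. The Cauchy--Schwarz inequality gives $B^2\le3\eta\big(\frac1m\|\vV_\perp^0\|_F^2+9\kappa^2|\delta|_T^2\big)$, and $9\eta/\gamma^3\le1/(L\kappa\gamma)$. This proves the second inequality.
\end{proof}

The stepsizes used in \cite{xu} are
\begin{equation}\label{eq:xu-step}
\eta_x=\frac{(1-\rho)^2}{5L\sqrt{1+6\kappa^2}},\qquad\eta_\lambda=\frac{(1-\rho)^2}{L(9\kappa+2)}.
\end{equation}
For $\kappa\ge1$, both $5\sqrt{1+6\kappa^2}$ and $9\kappa+2$ lie between $\frac92\sqrt{1+4\kappa^2}$ and $14\kappa$, as one sees by squaring. So these stepsizes satisfy \eqref{eq:cond}, and for $\tau$ uniform on $\{0,\ldots,T-1\}$ they give
\begin{equation}\label{eq:mean}
\EE_\tau\big[\cR(\vZ^\tau)^2\big]\le\frac{14L\kappa\,C_T}{(1-\rho)^2\,T}.
\end{equation}

\begin{remark}
The rate theorem \cite[Theorem~3.11]{xu} is stated in terms of
\[
C_{0,T}=\phi_0+\frac{\|\vV_\perp^0\|_F^2}{2mL\kappa\gamma}+\frac{5\kappa|\delta|_T^2}{L\gamma^2}.
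\]
With $K=L\kappa C_{0,T}/(\gamma^2T)$, its upper bounds on $\EE_\tau\cR_\lambda(\vZ^\tau)$ and $\EE_\tau\cR_x(\vZ^\tau)$ are at least $\sqrt{49K}$ and $\sqrt{624K}$. Since $C_T\le2C_{0,T}$, inequality \eqref{eq:mean} bounds both expectations by $\sqrt{28K}$, and so it implies that theorem.
\end{remark}

The next statement contains \cite[Theorem~3.9]{xu}.

\begin{theorem}[Global convergence]
If \eqref{eq:cond} holds and $\sum_t\delta_t^2<\infty$, then every limit point $\vZ=(\vX,\vLam)$ of $(\vZ^t)$ satisfies $\vX_\perp=\vzero$, and $(\vx_{\avg},\vLam)$ is a stationary point of $P+g$.
\end{theorem}

\begin{proof}
The constants $C_T$ are bounded, so $\cR(\vZ^t)\to0$. In particular $\vX_\perp=\vzero$. As $\nabla P$ is Lipschitz, $\nabla P(\vx^t_{\avg},\vLam^t)$ converges along any subsequence on which $\vZ^t\to\vZ$. Its limit has the form $(\vq,\vzero)$, and $\vx_{\avg}=\prox_{\eta_xg}(\vx_{\avg}-\eta_x\vq)$ by continuity of the proximal mapping. Hence $\vx_{\avg}\in\dom(g)$, $\nabla P(\vx_{\avg},\vLam)=(\vq,\vzero)$ and $-\vq\in\partial g(\vx_{\avg})$.
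\end{proof}

\subsection{Complexity results}
We now read off the main theorem.

\begin{definition}[cf.\ {\cite[Definition~3.12]{xu}}]
A random point $\vZ$ is \emph{$\vareps$-stationary in expectation} for \eqref{eq:reform} if each of $\EE\,\cR_x(\vZ)$, $\EE\,\cR_\lambda(\vZ)$ and $\EE\,\cR_\perp(\vZ)$ is at most $\vareps$.
\end{definition}

\begin{theorem}[Iteration complexity]\label{thm:main}
Under Assumptions~\ref{as:f} and~\ref{as:W}, run Algorithm~1 with the stepsizes \eqref{eq:xu-step}. Suppose that $\delta_t\le\frac{(1-\rho)^2}{8\kappa(1+t)}$ for all $t\ge0$ and that $\|\vV_\perp^0\|_F^2\le2mL\kappa(1-\rho)$. Given $\vareps>0$, let $T$ be any integer with
\[
T\ge\frac{28L\kappa(\phi_0+1)+4}{(1-\rho)^2\vareps^2},
\]
and let $\tau$ be uniform on $\{0,\ldots,T-1\}$. Then $\EE_\tau[\cR(\vZ^\tau)^2]\le\vareps^2$. In particular, $\vZ^\tau$ is $\vareps$-stationary in expectation for \eqref{eq:reform}.
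\end{theorem}

\begin{proof}
We have $|\delta|_T^2\le\gamma^4/(32\kappa^2)$, and hence $L\kappa C_T\le2L\kappa(\phi_0+1)+\frac9{32}$. The first claim now follows from \eqref{eq:mean}, and the second from Jensen's inequality.
\end{proof}

The value \eqref{eq:xu-T} is at least sixteen times the threshold above. Theorem~\ref{thm:main} therefore contains \cite[Theorem~3.13]{xu}, and the proof of the main theorem is complete. The rest of this section recovers the two consequences drawn from it in \cite{xu}.

\begin{remark}[Number of $\vy$-gradients]
Let $L_y\in[\mu,L]$ be a Lipschitz constant of all $\nabla_{\vy}f_i(\vx,\cdot)$, and let $\kappa_y=L_y/\mu$. We use three standard facts about the local problems \cite{nesterov}. A point satisfying \eqref{eq:delta} has objective gap at most $\delta^2/(2\mu)$. The accelerated proximal gradient method halves the gap with $O(\sqrt{\kappa_y})$ gradients. One proximal gradient step from a point with gap $\theta$ achieves \eqref{eq:delta} with $\delta=\sqrt{8L_y\theta}$. Thus, for $\delta'\ge\delta>0$, a $\delta'$-maximizer can be refined to a $\delta$-maximizer with $O(\sqrt{\kappa_y}\ln(2\kappa_y\delta'/\delta))$ gradients per agent.

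For $1\le t\le T$, \eqref{eq:rate} gives $\|\vZ^t-\vZ^{t-1}\|^2\le2|s|_T^2\le18C_T/\gamma$. By \eqref{eq:delta}, $\vY^{t-1}$ is a $\delta'$-maximizer at $\vZ^t$ with
\[
\delta'=\delta_{t-1}+L\sqrt{2m\eta}\,\|\vZ^t-\vZ^{t-1}\|\le\delta_{t-1}+2\sqrt{m\mu C_T}.
\]
Take $\delta_t=\frac{(1-\rho)^2}{8\kappa(1+t)}$ in Theorem~\ref{thm:main} and start each local solve from the previous solution. After initialization, each agent then needs $O(\sqrt{\kappa_y}\,T)$ $\vy$-gradients, up to a factor logarithmic in $T$ and the problem data. This is the order obtained in \cite[Theorem~3.15]{xu}.
\end{remark}

\subsection{Relation to stationarity for the original problem}
The next proof condenses the argument of \cite[Lemma~3.18]{xu}. Let $\sigma>0$ satisfy $\|(\vW-\vI)\vY\|_F\ge\sigma\|\vY_\perp\|_F$ for all $\vY$; the choice $\sigma=\gamma$ always works.

\begin{proposition}
Suppose that there are $L_h,M_h\ge0$ such that
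\[
\textstyle h(\vy')\le h(\vy)+\langle\vxi,\vy'-\vy\rangle+\frac{L_h}2\|\vy'-\vy\|^2+2M_h\|\vy'-\vy\|
\]
for all $\vy,\vy'\in\dom(h)$ and $\vxi\in\partial h(\vy)$. Let $\vx\in\dom(g)$ and $\zeta=\|\nabla_{\vLam}P(\vx,\vLam)\|_F/\sigma$. Then
\[
\|\nabla p(\vx)-\nabla_{\vx}P(\vx,\vLam)\|^2\le\frac{4(L_y+L_h)}{\mu}\zeta^2+8\kappa M_h\zeta .
\]
\end{proposition}

\begin{proof}
Let $\vY$ maximize $\psi=\Phi((\vone\vx^\top,\vLam),\cdot)$, and let $\vY^c$ maximize $\psi$ among matrices with equal rows. Since $\nabla_{\vLam}P(\vx,\vLam)=-\frac{L}{2\sqrt m}(\vW-\vI)\vY$, we have $q:=\|\vY_\perp\|_F/\sqrt m\le2\zeta/L$. Moreover,
\[
\frac{\mu}{2m}\|\vY-\vY^c\|_F^2\le\psi(\vY)-\psi(\vY^c)\le\psi(\vY)-\psi(\vY_{\avg})\le\frac{L_y+L_h}{2}q^2+2M_hq .
\]
The last step expands $\psi$ at $\vY$, where the first-order term vanishes by optimality. Danskin's formula gives $\|\nabla p(\vx)-\nabla_{\vx}P(\vx,\vLam)\|^2\le\frac{L^2}{m}\|\vY-\vY^c\|_F^2$, and the claim follows.
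\end{proof}

\begin{remark}
The hypothesis holds with $M_h=0$ if $h$ is $L_h$-smooth, and with $L_h=0$ if $h$ is $M_h$-Lipschitz on $\RR^{n_2}$. Replacing $\nabla_{\vx}P$ by $\nabla p$ in $\cR_x$ changes it by at most $\|\nabla p-\nabla_{\vx}P\|$. For smooth $h$, an $\vareps$-stationary point of $p+g$ therefore costs a factor $O\big(1+(L_y+L_h)/(\mu\sigma^2)\big)$ more iterations than in Theorem~\ref{thm:main}. On a fixed network with $L_h=O(L)$, this gives the bound $O(\kappa^2\vareps^{-2})$ of \cite{xu}.
\end{remark}

\section{Conclusions}\label{sec:conclusion}
The convergence and complexity of D-GDMax follow from two inequalities, the descent estimate \eqref{eq:descent} and the relative error bound \eqref{eq:error}. Neither requires $Q$ to be a sum of local functions, so the coupling created by the multiplier causes no extra work. The minimax structure enters them only through Lemma~\ref{lem:lip}. Since the algorithm is unchanged, we refer to \cite{xu} for numerical experiments.

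\end{document}
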